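# Convex Sets of Contracting Observers: Joining Two Designs Can Require Twice the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit on the flexibility of convex sets of contracting nonlinear observers is established. For every $n\ge2$ in discrete time, and every $n\ge4$ in continuous time, we construct a smooth plant of order $n$ with a nonlinear, input-dependent sensor. It has two contracting observers of order $n$ that cannot both be reproduced by one continuously parameterized convex set of contracting observers of order below $2n$. Order $2n$ suffices for any plant and any two such observers.

The lower bound assumes that each member of the set tracks the plant exactly when correctly initialized. It holds if transients are bounded locally uniformly in the parameter. If auxiliary states remain zero during exact tracking, it is enough instead that the members contract in flat metrics, or at a common exponential rate.

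In discrete time we also obtain a lower bound for learning. There are $2^T$ training sets of $2T$ samples, each fitted exactly by a contracting observer of order $n$, of which a convex set of flat-metric observers of order $n$ can fit at most one.

## I. Introduction

A nonlinear plant that has one convergent observer usually has many, and they can respond very differently to noise. Choosing among them by optimization requires a tractable description of the candidates. Contraction analysis [1] provides a starting point: a system is an observer if the true state is one of its solutions and all of its solutions approach each other.

Manchester [2], building on implicit models from system identification [3], turned these two requirements into convex constraints and proposed learning an observer from data within the resulting set. His sets include all stable linear observers, and two of them include all observers that contract in a constant metric [2, Sec. III-D]. His two continuous-time sets are incomparable, and he suggests iterative refinement and observers of excess order as extensions. Later work added output-dependent coordinates and auxiliary states [4], and unconstrained neural parameterizations [5]. It is natural to ask whether a better construction, perhaps with a few auxiliary states, could capture all the contracting observers of a given plant.

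Every convex set is path-connected, and connectedness has been studied in several related problems. Stabilizing decentralized gains can form exponentially many components [6]. Full-order, strictly proper stabilizing linear controllers form at most two, which have the same input-output behaviours [7]. Policy search over linear filters can be made globally convergent [8], and topological obstructions to LMI formulations are discussed in [9]. For nonlinear systems without inputs, the space of globally asymptotically stable vector fields on $\mathbb R^n$ is path-connected when $n\ne4,5$ [10]. We know of no published lower bound on the order needed to connect the contracting observers of a fixed plant.

The closest predecessor of our result is geometric. An expansion of a point configuration in $\mathbb R^n$ can be carried out continuously in $\mathbb R^{2n}$ [11], and in general in no smaller dimension [12], [13]. This suggested the threshold proved here. The lower bounds of [12], [13] use Euclidean rigidity, which is unavailable for a general contraction metric. We use the Borsuk–Ulam theorem, following its use for continuous encodings in [14], together with the standard description of a sphere as a join of two spheres [15].

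In this paper we consider the *admissible* sets of Definition 3. These are continuous, path-connected families of correct observers that satisfy one of three contraction hypotheses, and they include the continuous-time and discrete-time sets of [2]. The contributions are:

(i) For $n\ge2$ in discrete time and $n\ge4$ in continuous time, an admissible set containing two given contracting observers of order $n$ needs order exactly $2n$ in the worst case.

(ii) For one discrete-time plant of each order $n\ge2$, even countably many admissible sets of order below $2n$ cannot contain all of its contracting observers.

(iii) For the same plant, learning over a connected set of correct flat-metric observers of order $n$ fails on suitably chosen data that another such observer fits exactly.

The plants are smooth and purpose-built, with nonlinear sensors that depend on the input.

## II. Preliminaries

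### A. Notation

We treat discrete-time (DT) and continuous-time (CT) systems together, writing $\sigma$ for the forward shift or the time derivative. For vectors, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the maximum norm. Smooth means $C^\infty$. An input *segment* is a single input value in DT, and a continuous input on $[0,1]$ in CT.

### B. Observers and Contraction

The plant is
$$\sigma x_t=a(x_t,u_t),\qquad y_t=g(x_t,u_t),\qquad x_t\in\mathbb R^n .$$
An observer of order $N\ge n$ is a system
$$\sigma\zeta_t=\phi(\zeta_t,u_t,y_t),\qquad \zeta=(\hat x,w)\in\mathbb R^n\times\mathbb R^{N-n},$$
with $\phi$ continuous. Here $\hat x$ is the estimate and $w$ is an auxiliary state. We identify $x$ with $(x,0)$, and the observer is *started at* $x$ if $\zeta_0=(x,0)$. In CT, signals are piecewise continuous, and solutions are assumed to be unique and defined for all $t\ge0$.

**Definition 1.** An observer is *correct* if, when started at $x_0$ and driven by the plant's input and output, it gives $\hat x_t=x_t$ for all $t$. It is *strictly correct* if in addition $w_t=0$ for all $t$.

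The two notions coincide when $N=n$. In the next definition, $\zeta$ and $\zeta'$ are two solutions driven by the same signal $(u,y)$. As in [2], this signal need not come from the plant. Suprema are over all such signals and all $t\ge0$.

**Definition 2.** An observer *contracts with rate* $\lambda>0$ if, for all initial states,
$$d(\zeta_0,\zeta_0'):=\sup\ \exp(\lambda t)\,|\zeta_t-\zeta_t'|<\infty. \tag{1}$$
It is *flat* if there is a diffeomorphism $e$ of $\mathbb R^N$, with Lipschitz inverse, such that
$$d(\zeta,\zeta'):=|e(\zeta)-e(\zeta')| \tag{2}$$
never increases along such pairs of solutions. Its *transient bound* is $b(x,x')=\sup|\hat x_t-\hat x_t'|$, for solutions started at $x$ and $x'$.

No Riemannian metric is assumed in (1), and no rate is assumed in (2).

### C. Facts from Topology and Analysis

We use four standard facts.

**F1** (Borsuk–Ulam [15]). Let $\Sigma$ be a sphere centred at the origin for some norm on $\mathbb R^{2n}$, and let $N<2n$. Every continuous $\Psi:\Sigma\to\mathbb R^N$ satisfies $\Psi(\xi)=\Psi(-\xi)$ for some $\xi$.

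**F2.** Suppose a map into $\mathbb R^N$ is constant on each of finitely many disjoint compact subsets of $\mathbb R^N$, and is $L$-Lipschitz on their union. For any $L'>L$ it has a smooth $L'$-Lipschitz extension to $\mathbb R^N$ that is constant near each set. To see this, enlarge the sets slightly, apply Kirszbraun's theorem [16], and mollify.

**F3** [18]. Let $O\subset\mathbb R^n$ be open and convex, with $n\ge2$. Any finite list of distinct points of $O$ can be carried to any other of the same length by a smooth diffeomorphism with compact support in $O$.

**F4** (General position and isotopy extension [17], [18]). Let $n\ge4$ and let $M$ be a finite disjoint union of compact intervals.

- A smooth map $M\to\mathbb R^n$ can be $C^1$-approximated by smooth embeddings, without change on a closed set near which it is already an embedding.
- Suppose two smooth embeddings $\gamma^1,\gamma^2$ agree outside a compact subset of the interior of $M$, and both map that subset into an open convex set $O$. Then $\gamma^2=h\circ\gamma^1$ for a smooth diffeomorphism $h$ with compact support in $O$.

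## III. Connected Sets of Nonlinear Observers

**Definition 3.** An *admissible set* of order $N$ is a family of observers $\phi_\theta$, $\theta\in\Theta$, of order $N$, where $\Theta$ is path-connected, $\phi$ is jointly continuous in $(\zeta,u,y,\theta)$, and at least one of the following holds.

- **A1.** Every member is strictly correct and flat.
- **A2.** Every member is strictly correct and contracts with the same rate $\lambda>0$.
- **A3.** Every member is correct, and $\theta\mapsto b_\theta(x,x')$ is locally bounded for each $x,x'$.

The set *contains* a given observer if some member produces the same estimates from every start and for every signal $(u,y)$.

In A1 and A2 the metric may depend on $\theta$ in any way.

The sets CT1, CT2 and DT of [2] satisfy A1. Indeed, with $E=\partial e/\partial\hat x$, their constraints imply correctness, $E+E^\top\ge\mu I$ for some $\mu>0$, and non-expansion of the metric $E^\top P^{-1}E$. Hence (2) applies with $P^{-1/2}e$ in place of $e$. A1 also covers the union of the sets visited by an iterative refinement, provided each contains the previous iterate.

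### A. Joining Two Observers at Order $2n$

The upper bound is elementary. Run two observers of order $n$ side by side, with estimates $\hat x^1,\hat x^2$, and use the coordinates
$$\hat x=(1-\theta)\hat x^1+\theta\hat x^2,\qquad w=\hat x^2-\hat x^1,\qquad\theta\in[0,1]. \tag{3}$$

**Theorem 1.** *Suppose two correct observers of order $n$ are both flat, or both contract with positive rates. Then (3) defines an admissible set of order $2n$ that contains both.*

*Proof.* The change of coordinates is linear, invertible and smooth in $\theta$. It therefore preserves flatness of the product system, and contraction at the smaller of the two rates. Starting at $x$ means $\hat x^1_0=\hat x^2_0=x$, so every member is strictly correct. The members $\theta=0$ and $\theta=1$ reproduce the given observers. ∎

### B. An Obstruction Below Order $2n$

The idea is to make the plant store a rounded copy of a $2n$-dimensional input while its sensor is silent. An observer started at a fixed point must record that input continuously. With $n$ states it can retain either half, but passing continuously from one choice to the other requires room for both.

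For integers $m\ge0$ put $q_m=(0,\dots,0,-m)\in\mathbb R^n$, and let $Q=\{q_0,\dots,q_{4^n-1}\}$. For $k=(k_1,k_2)\in\mathbb Z^n\times\mathbb Z^n$, let $q(k)\in Q$ be the point whose index has the parities of the $2n$ entries of $k$ as its binary digits. Note that $q(-k)=q(k)$.

For each *level* $\ell=1,2,\dots$ and each $i=1,2$, define
$$\eta=\frac1{8n},\qquad R_\ell=\frac{4^{\ell+2}}{\eta},\qquad V_\ell=[-R_\ell,R_\ell]^{2n},\qquad V_\ell^i=\{(v_1,v_2)\in V_\ell:\|v_i\|=R_\ell\}.$$
We call $V_\ell^1\cap V_\ell^2$ the *rim*. From now on, $k$ denotes an integer point of $V_\ell$. It is *active* at $v$ if $\|v-k\|\le\frac12$.

Every $v\in V_\ell$ has an active point, and distinct active points have distinct $q(k)$. If $k$ is active at $v$, then $-k$ is active at $-v$. Since $R_\ell$ is an integer, every point active at $v\in V_\ell^i$ also lies in $V_\ell^i$.

A segment *silently sends* $x$ to $x'$ if it takes the plant from $x$ to $x'$ with $y=0$ throughout. In this subsection we assume that the plant has the following properties.

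- **P1.** There are states $p_{\ell,k}$ and segments $u^{\ell,v}$, jointly continuous in time and in $v\in V_\ell$, such that $u^{\ell,v}$ silently sends $q(k)$ to $p_{\ell,k}$ whenever $k$ is active at $v$.
- **P2.** For each $k$ in the rim, some segment silently sends $\{p_{\ell,k},p_{\ell,-k}\}$ onto $\{q_0,q_{4^\ell}\}$.
- **P3.** If $0<4|j-j'|\le|m-m'|$, some segment silently sends $\{q_m,q_{m'}\}$ onto $\{q_j,q_{j'}\}$.

Fix a level. Let $\psi(v)\in\mathbb R^N$ be the state reached by an observer that is started at $q_0$ and driven by $u^{\ell,v}$ with $y=0$. The observer has a *collision* at $v$ if $\psi(v)=\psi(-v)$.

**Lemma 1.** *Consider a strictly correct observer that contracts with rate $\lambda$ or is flat. Let $d$ be the metric (1) or (2), respectively, and let $\Delta>0$ be the $d$-diameter of $Q$.*

*(a) If there is a collision at $v$ and $k$ is active at $v$, then $d(p_{\ell,k},p_{\ell,-k})\le2\Delta$.*

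*(b) There is an $\ell_0\ge1$ such that $d(q_0,q_{4^\ell})>2\Delta$ for all $\ell\ge\ell_0$. It depends only on $(n,\lambda)$ in the first case and on $(n,N)$ in the second.*

*Proof.* Driving two observer states with the same segment and the same $y$ does not increase $d$. For (1), it multiplies $d$ by at most $\exp(-\lambda)$. By strict correctness, the observer driven with $y=0$ reproduces every silent transition of the plant.

(a) By P1,
$$d(\psi(\pm v),p_{\ell,\pm k})\le d(q_0,q(k))\le\Delta .$$
The triangle inequality gives the claim.

(b) By P3, $d(q_m,q_{m'})\ge\Delta$ whenever $|m-m'|\ge4^{n+1}$. Take $\ell\ge n+2$. For the metric (1), repeated use of P3 gives
$$d(q_0,q_{4^\ell})\ge\exp\big(\lambda(\ell-n-1)\big)\Delta ,$$
which exceeds $2\Delta$ for large $\ell$.

For the metric (2), suppose $d(q_0,q_{4^\ell})\le2\Delta$. By P3, the points $q_{j4^{n+1}}$, $0\le j\le4^{\ell-n-2}$, have pairwise $d$-distances in $[\Delta,2\Delta]$. The open balls of radius $\Delta/2$ about their images under $e$ are disjoint, and they lie in a ball of radius $5\Delta/2$. Comparing volumes gives $4^{\ell-n-2}<5^N$, which bounds $\ell$. ∎

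**Lemma 2.** *Let $\theta_1,\theta_2$ be members of an admissible set of order $N<2n$. For all sufficiently large $\ell$, either $\theta_1$ has a collision in $V_\ell^1$ or $\theta_2$ has a collision in $V_\ell^2$. Under A1 or A2 this holds for all $\ell\ge\ell_0$.*

*Proof.* Choose a path $\vartheta:[0,3]\to\Theta$ equal to $\theta_1$ on $[0,1]$ and to $\theta_2$ on $[2,3]$. We first show that, for large $\ell$, no member on this path has a collision in the rim. Suppose one has a collision at a rim point $v$, and let $k$ be active at $v$.

Under A1 or A2, Lemma 1(a) and P2 give $d(q_0,q_{4^\ell})\le2\Delta$. Hence $\ell<\ell_0$.

Under A3, compactness of the path gives a finite bound $B$ on $b_\theta(q_0,q)$ for all $q\in Q$ and all $\theta$ on the path. Form two signals by following $u^{\ell,v}$, or $u^{\ell,-v}$, with the segment from P2, keeping $y=0$. Started at $q(k)$, the observer sees true plant data under both signals, so its two final estimates are $q_0$ and $q_{4^\ell}$. Started at $q_0$, it has the same final estimate under both signals, because of the collision. That estimate is within $B$ of both points, so $4^\ell\le2B$.

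Now fix a level with no rim collisions along the path. On the sphere
$$\Sigma=\{(\xi_1,\xi_2)\in\mathbb R^n\times\mathbb R^n:\|\xi_1\|+\|\xi_2\|=3\}$$
define
$$v_i(\xi)=\frac{R_\ell\,\xi_i}{\max(1,\|\xi_i\|)},\qquad\Psi(\xi)=\psi_{\vartheta(\|\xi_2\|)}\big(v(\xi)\big).$$
The map $\Psi$ is continuous; in CT this is continuous dependence of unique solutions on parameters. Since $v(-\xi)=-v(\xi)$, F1 gives a $\xi$ for which the member $\vartheta(\|\xi_2\|)$ has a collision at $v(\xi)$.

If $1\le\|\xi_2\|\le2$, then $v(\xi)$ is in the rim, which has been excluded. If $\|\xi_2\|<1$, the member is $\theta_1$ and $v(\xi)\in V_\ell^1$. If $\|\xi_2\|>2$, the member is $\theta_2$ and $v(\xi)\in V_\ell^2$. ∎

Say that an observer of order $n$ has *type $i$* at level $\ell$ if it has no collision in $V_\ell^i$. A member that reproduces its estimates has no collision there either. Lemma 2 therefore gives the following.

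**Corollary 1.** *Suppose that, at infinitely many levels, one observer of order $n$ has type 1 and another has type 2. Then no admissible set of order $N<2n$ contains both.*

It remains to construct plants that satisfy P1–P3 and have observers of both types.

### C. A Family of Flat Metrics

Take closed intervals $I_1,I_2,\ldots\subset(0,\infty)$, in increasing order and separated by gaps of length one. Let $C_\ell=I_\ell^n$, with centre $o_\ell$. Each interval is taken long enough for $C_\ell$ to hold the configuration placed in it below. We will also specify smooth diffeomorphisms $h_\ell$ with compact support in the interior of $C_\ell$.

For a sequence $\beta\in\{1,2\}^{\mathbb N}$, let $H_\beta$ equal $h_\ell$ on each cube with $\beta_\ell=2$, and the identity elsewhere. Let $L_\ell\ge1$ bound the operator norm of the Jacobian of $h_\ell^{-1}$. Choose a smooth $s:\mathbb R\to\mathbb R$ such that

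- $s(t)=t$ for $t\le0$, and $0<\dot s\le1$ everywhere;
- $\dot s\le1/L_\ell$ on $I_\ell$, and $\dot s=1$ on the middle third of each gap.

Then $s$ is a diffeomorphism. Let $S$ apply $s$ to each coordinate, and set
$$e_\beta=H_\beta\circ S^{-1},\qquad d_\beta(x,x')=|e_\beta(x)-e_\beta(x')| .$$
By the chain rule, $e_\beta^{-1}$ is 1-Lipschitz. Also, $e_\beta$ fixes every $q_m$. Thus
$$d_\beta(x,x')\ge|x-x'|,\qquad d_\beta(q_m,q_{m'})=|m-m'| . \tag{4}$$
We write $e_1,e_2$ for the maps given by the two constant sequences.

### D. A Discrete-Time Plant

Let $n\ge2$. For each level and each $i\in\{1,2\}$, choose distinct points $z_k^i$ and $z^i_{j,\pm}$ ($j=1,2$) in the interior of $C_\ell$, with
$$|z_k^i-o_\ell-\eta k_i|\le\eta/2,\qquad|z^i_{i,+}-z^i_{i,-}|=4^{\ell+1}, \tag{5}$$
$$4\,|z^i_{j,+}-z^i_{j,-}|\le\min_{k\ne0}|z^i_k-z^i_{-k}|\qquad(j\ne i). \tag{6}$$
By F3, choose $h_\ell$ to carry each point with superscript 1 to the corresponding point with superscript 2. Put
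$$p_{\ell,k}=S(z_k^1),\qquad r^\pm_{\ell,j}=S(z^1_{j,\pm}).$$
The map $e_\beta$ sends these states to the corresponding points with superscript $\beta_\ell$. Hence
$$d_\beta(p_{\ell,k},p_{\ell,k'})\le\eta(\sqrt n+1)\le\tfrac14\qquad\text{if }\|k-k'\|\le1, \tag{7}$$
$$d_\beta(p_{\ell,k},p_{\ell,-k})\ge\eta(2R_\ell-1)\ge4^{\ell+2}\qquad\text{if }k\in V_\ell^{\beta_\ell}. \tag{8}$$

A *move* $(X,X')\to(x,x')$ prescribes successors for two disjoint compact sets of states, usually single points. We use the following countable list.

- **M1.** $(q_m,q_{m'})\to(q_j,q_{j'})$, for $0<4|j-j'|\le|m-m'|$.
- **M2.** $(p_{\ell,k},p_{\ell,-k})\to(q_0,q_{4^\ell})$, for $k$ in the rim.
- **M3.** $(p_{\ell,k},p_{\ell,-k})\to(r^+_{\ell,i},r^-_{\ell,i})$, for $k\in V_\ell^i$.
- **M4.** $(B_\ell,B_\ell')\to(q_0,q_{4^{\ell-2}})$, for $\ell\ge2$, where $B_\ell,B'_\ell$ are the closed Euclidean balls of radius $4^{\ell-1}$ about $q_0,q_{4^\ell}$.
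- **M5.** $(r^+_{\ell,i},r^-_{\ell,i})\to(q_0,q_{4^\ell})$, for all $\ell$ and $i$.

By (4)–(6) and (8), the moves M1–M4 multiply every distance $d_\beta$ by at most $\frac14$. The same holds for M5 when $\beta_\ell=i$. The moves M3–M5 are needed only in Section IV.

The input space is $\mathbb R\times\mathbb R^{2n}$. We specify the plant on *cells*, which are compact sets $X\times U$ of state-input pairs, each with a target state.

- The $j$th move in an enumeration of the list contributes two cells, both with $U=\{(-j,0)\}$.
- Each pair $(\ell,k)$ contributes the cell $\{q(k)\}\times\{(\ell,v):\|v-k\|\le\frac12\}$, with target $p_{\ell,k}$.

The cells are disjoint, and each bounded set of inputs involves only finitely many of them. We can therefore choose a smooth $a$ that equals the target on a neighbourhood of each cell.

Call the cells from M5 *faint* and all others *silent*. Fix any $\nu>0$ and set
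$$g(x,u)=\pi(x,u)\,(1,x)\in\mathbb R^{n+1}.$$
Here $\pi\ge0$ is smooth, vanishes exactly on the silent cells, and equals one at points whose distance from every cell is at least one. We also require $|g|\le\nu$ on the faint cells. Such a $\pi$ exists because every closed set is the zero set of a smooth nonnegative function, and the faint cells form a closed discrete set. This plant satisfies P1–P3, with $u^{\ell,v}=(\ell,v)$.

**Lemma 3.** *Let $e$ be a smooth diffeomorphism of $\mathbb R^N$ with Lipschitz inverse, and let $d$ be the metric (2). Let $\mathcal W$ be a collection of cells that includes all silent ones. Suppose that, whenever two cells of $\mathcal W$ share an input, the $d$-distance between their targets is at most $\frac38$ of that between their state sets. Then there is a smooth, strictly correct observer that multiplies $d$ by at most $\frac12$ per step and satisfies $\phi(x,u,0)=a(x,u)$ on every cell of $\mathcal W$.*

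*Proof.* For each input $u_0$, F2 gives a smooth $\frac12$-Lipschitz map $F_{u_0}$ with the following property. For every cell $X\times U$ of $\mathcal W$ with $u_0\in U$, it sends a neighbourhood of $e(X)$ to the image of the target under $e$.

Some neighbourhood of $u_0$ meets only those input sets $U$ that contain $u_0$. Combine the maps $F_{u_0}$ by a smooth partition of unity in $u$ subordinate to these neighbourhoods. The result $F(z,u)$ is $\frac12$-Lipschitz in $z$, and the residual
$$\epsilon(x,u)=e(a(x,u))-F(e(x),u)$$
vanishes near every cell of $\mathcal W$.

It follows that $\pi>0$ on the support of $\epsilon$. For $u$ in a bounded set, $\pi=1$ when $|x|$ is large. So there is a smooth $\mu(u)>0$ with $\pi(x,u)\ge\mu(u)$ on that support.

Take a smooth $\chi$ that is zero on $(-\infty,\frac12]$ and one on $[1,\infty)$. Writing $y=(y^0,\bar y)\in\mathbb R\times\mathbb R^n$, define
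$$G(u,y)=\chi\big(y^0/\mu(u)\big)\,\epsilon(\bar y/y^0,u),$$
with $G=0$ for $y^0\le0$. Then $G$ is smooth, $G(u,0)=0$, and $G(u,g(x,u))=\epsilon(x,u)$ for all $x,u$. The observer
$$e(\zeta_{t+1})=F(e(\zeta_t),u_t)+G(u_t,y_t)$$
has the stated properties. ∎

Apply Lemma 3 with $e=e_\beta$, taking for $\mathcal W$ the silent cells and the faint cells with $i=\beta_\ell$. The hypothesis follows from (4), (7) and the bounds on the moves. Denote the resulting observer by $\phi^\beta$.

**Theorem 2.** *For every $n\ge2$, the smooth DT plant above has correct, flat observers $\phi^\beta$ of order $n$, $\beta\in\{1,2\}^{\mathbb N}$, each contracting with rate $\log2$. If $\beta$ and $\beta'$ differ in infinitely many places, no admissible set of order $N<2n$ contains both $\phi^\beta$ and $\phi^{\beta'}$. No countable collection of such sets contains every $\phi^\beta$.*

*Proof.* For $\phi^\beta$ we have $\Delta<4^n$ by (4). By Lemma 1(a) and (8), a collision in $V_\ell^{\beta_\ell}$ would give $4^{\ell+2}<2\cdot4^n$. So $\phi^\beta$ has type $\beta_\ell$ at every level $\ell\ge n$. Corollary 1 now applies, after exchanging $\beta$ and $\beta'$ if necessary.

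Only countably many sequences agree eventually with a given one. Each admissible set of order below $2n$ therefore contains $\phi^\beta$ for only countably many $\beta$, whereas $\{1,2\}^{\mathbb N}$ is uncountable. ∎

### E. A Continuous-Time Plant

Let $n\ge4$. The transitions must now follow paths along which both metrics contract. Say that two paths *close in* on an interval if their distance is positive there and has logarithmic derivative less than $-\frac12$.

**Lemma 4.** *For each level one can choose $h_\ell$ and smooth paths $\gamma_k^i:[0,2]\to\mathbb R^n$, $i=1,2$, with the following properties.*

*(a) Each $\gamma_k^i$ starts at $q(k)$. If $\|k-k'\|=1$, then $\gamma_k^i$ and $\gamma^i_{k'}$ close in on $[0,1]$.*

*(b) For $k$ in the rim, $\gamma_k^i$ and $\gamma^i_{-k}$ close in on $[1,2]$ and end at $\{q_0,q_{4^\ell}\}$.*

*(c) For $k\in V_\ell^i$, $|\gamma_k^i(1)-\gamma^i_{-k}(1)|>4^{\ell+1}$.*

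*(d) $\gamma_k^2=h_\ell\circ\gamma_k^1$, and the paths meet no cube other than $C_\ell$.*

*Proof.* We first arrange (a)–(c). Let $\omega$ be smooth, zero on $[0,\frac12]$ and one near $1$, with $0\le\dot\omega\le3$. On $[0,1]$ take
$$\gamma_k^i(\tau)=\exp(-\tau)\big(q(k)+\eta\,\omega(\tau)k_i\big).$$
If $\|k-k'\|=1$, then $|q(k)-q(k')|\ge1$ and $\eta|k_i-k_i'|\le\frac18$. The distance between the two paths is then positive, with logarithmic derivative at most $-1+\frac37$. This gives (a). For $k\in V_\ell^i$, the distance in (c) is at least $2\exp(-1)\,4^{\ell+2}>4^{\ell+1}$.

On $[\frac32,2]$ make the paths independent of $i$, as follows. For each rim pair $\{k,-k\}$, let one path equal $q_0$ and the other equal $\exp(2-\tau)\,q_{4^\ell}$. Let all remaining paths equal $q_0$.

Join the pieces smoothly on $[1,\frac32]$. For a rim pair, interpolate the midpoint, the direction of the difference, and the logarithm of its length separately. That logarithm has slope $-1$ at both ends and must fall by more than $\log4-\frac12>\frac14$. Its slope can therefore be kept below $-\frac12$, which gives (b).

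Next add to all the paths a common smooth translation, which vanishes at $\tau=0,2$ and equals $o_\ell$ on $[\frac14,\frac74]$. This preserves (a)–(c). If $C_\ell$ is large enough, the paths lie in its interior during $[\frac14,\frac74]$.

Let the translation first move along the first axis to the midpoint of $I_\ell$, then go to $o_\ell$ with its first coordinate fixed, and later return the same way. At these times the untranslated paths lie on the nonpositive part of the last axis. On the first leg, the translated paths have nonpositive last coordinate and so meet no cube. On the second leg, their first coordinate lies in $I_\ell$, so they meet no other cube.

Finally, choose a compact interval $\Omega\subset(0,2)$ whose interior contains every time at which a path meets $C_\ell$. By F4, perturb the first family, keeping its endpoints at $\tau=0,2$, so that it consists of disjoint embedded arcs on $\Omega$. Add the same perturbation to the second family. The two families agree outside $(\frac12,\frac32)$, so a further perturbation within $(\frac13,\frac53)$ also makes the second family embedded on $\Omega$.

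Sufficiently small perturbations preserve (a)–(c) and the avoidance of other cubes. The second part of F4, with $O$ the interior of $C_\ell$, now gives $h_\ell$. Outside $\Omega$ the two families agree and lie outside $C_\ell$, so (d) holds on all of $[0,2]$. ∎

The input is $u=(j,v,\tau)\in\mathbb R\times\mathbb R^{2n}\times\mathbb R$. For each $i$ we *attach* paths, parameterized by $\tau\in[0,1]$, to inputs. The first half of $\gamma^i_k$ is attached to the inputs $(\ell,v,\tau)$ with $\|v-k\|\le\frac12$ and $\tau\in[0,1]$. We also enumerate the following pairs of paths, and attach the $j$th pair to the inputs $(-j,0,\tau)$ with $\tau\in[0,1]$:

- the pairs $\gamma^i_{\pm k}(1+\tau)$, for $k$ in the rim;
- for each instance of P3, the order-preserving motion at constant speeds along the last axis, which is the same for both $i$.

The distance in a pair of the second kind has logarithmic derivative at most $-\frac34$. Thus any two paths attached to the same input close in.

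**Lemma 5.** *For $i=1,2$ there is a smooth $F_i(z,u)$ such that*
$$\langle z-z',F_i(z,u)-F_i(z',u)\rangle\le-\tfrac14|z-z'|^2 \tag{9}$$
*for all $z,z',u$, and $F_i(\gamma(\tau),u)=\dot\gamma(\tau)$ for every path $\gamma$ of family $i$ attached to $u=(j,v,\tau)$.*

*Proof.* Fix an input $u_0$ with last entry $\tau_0$. Let $\gamma_\alpha$ be the finitely many paths attached to it, extended smoothly a little beyond $[0,1]$. Nearby inputs have no other attached paths.

For small $\varepsilon>0$, the map $\gamma_\alpha(\tau_0)\mapsto\gamma_\alpha(\tau_0)+\varepsilon\dot\gamma_\alpha(\tau_0)$ has Lipschitz constant less than $1-\varepsilon/2$. By F2 it has a smooth $(1-\varepsilon/2)$-Lipschitz extension $\Gamma$. The field $F^0=(\Gamma-\mathrm{id})/\varepsilon$ satisfies (9) with $\frac12$ in place of $\frac14$, and has the required values at $u_0$.

Take bump functions $\chi_\alpha$ with disjoint supports, equal to one near $\gamma_\alpha(\tau_0)$. Add to $F^0$ the term
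$$\sum_\alpha\chi_\alpha(z)\big[\dot\gamma_\alpha(\tau)-F^0(\gamma_\alpha(\tau))\big].$$
For $u$ near $u_0$, this gives the required values, and the added term is $\frac14$-Lipschitz in $z$. Both requirements of the lemma are preserved by convex combinations, so a partition of unity in $u$ completes the proof. ∎

With $E_i$ the Jacobian of $e_i$, define the plant by
$$a(x,u)=E_1(x)^{-1}F_1(e_1(x),u),\qquad g(x,u)=E_2(x)a(x,u)-F_2(e_2(x),u), \tag{10}$$
and consider the two observers
$$\tfrac{d}{dt}e_1(\hat x)=F_1(e_1(\hat x),u),\qquad\tfrac{d}{dt}e_2(\hat x)=F_2(e_2(\hat x),u)+y. \tag{11}$$

**Theorem 3.** *For every $n\ge4$, the two observers (11) of the smooth CT plant (10) are correct and flat, and contract with rate $\frac14$. No admissible set of order $N<2n$ contains both.*

*Proof.* Correctness follows from (10). Forward completeness, flatness and the rate follow from (9) and (4).

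Let $\gamma^1,\gamma^2$ be corresponding attached paths, and put $x_t=S(\gamma^1(t))$. By Lemma 4(d), and because the motions along the axis avoid all cubes, $e_i(x_t)=\gamma^i(t)$ for both $i$. By Lemma 5, $x_t$ is a plant trajectory for the corresponding input $u_t=(j,v,t)$, and
$$y_t=\dot\gamma^2(t)-F_2(\gamma^2(t),u_t)=0 .$$
Hence P1–P3 hold, with $p_{\ell,k}=S(\gamma_k^1(1))$ and $u^{\ell,v}_t=(\ell,v,t)$.

Both observers have $\Delta<4^n$. By Lemmas 1(a) and 4(c), the $i$th observer has type $i$ at every level $\ell\ge n$. Corollary 1 completes the proof. ∎

### F. Flexibility of the Observer Sets

Theorems 1–3 together determine the worst-case order.

**Corollary 2.** *Let $n\ge2$ in DT, or $n\ge4$ in CT. Consider all smooth plants of order $n$, and all pairs of correct observers of order $n$ that contract with positive rates. The least $N$ for which every such pair is contained in an admissible set of order $N$ is $2n$. This remains true if the two observers must be flat, or if $\Theta$ must be convex.*

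*Remark 1.* Each observer in Theorems 2 and 3 contracts the Euclidean norm in its own coordinates. It therefore satisfies the DT or CT1 conditions of [2] once the plant is written in those coordinates. In Theorem 3 the first observer is simply a copy of the plant.

*Remark 2.* Under A1 or A2, the argument needs only one sufficiently high level at which the types differ, and hence only a compact set of inputs. Having type $i$ at that level is preserved by small uniform perturbations of $\psi$. Such a set therefore cannot even approximate both observers' estimates arbitrarily well on these inputs.

## IV. Learning from Data

Missing an observer would matter little if the set always offered a substitute with similar performance. We now show that it need not, using the DT plant of Section III-D.

The training set $D_{\ell,i}$ consists of two one-step records. They start at $r^+_{\ell,i}$ and $r^-_{\ell,i}$, use the input of the corresponding move M5, and end at $q_0$ and $q_{4^\ell}$. In both, the recorded output is zero. Thus there is no process noise, and the measurement error is at most $\nu$.

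Start an observer at the true initial states, and let $\hat x^+,\hat x^-$ be its estimates after one step. Define the normalized squared error
$$J_{\ell,i}=\frac{|\hat x^+-q_0|^2+|\hat x^--q_{4^\ell}|^2}{\tfrac12\,16^\ell}.$$
The best constant guess has $J_{\ell,i}=1$.

**Theorem 4.** *Let $n\ge2$.*

*(a) The observer $\phi^\beta$, of order $n$, has $J_{\ell,\beta_\ell}=0$ for every $\ell$.*

*(b) Consider an admissible set of order $N<2n$ that satisfies A1 or A2. For each $\ell\ge\ell_0+2$ there is an index $i(\ell)$ such that every member satisfies*
$$\liminf_{\ell\to\infty}J_{\ell,i(\ell)}\ge1 .$$
*If $N=n$, every member also satisfies $J_{\ell,i(\ell)}>\frac18$ at every such level.*

*(c) There is a strictly correct, flat observer of order $2n$, contracting with rate $\log2$, that has $J_{\ell,i}=0$ for all $\ell$ and $i$.*

*Proof.* Part (a) is the last assertion of Lemma 3.

For (b), there is an index $i=i(\ell)$ such that every member has a collision in $V_\ell^i$. Otherwise we could choose $\theta_1,\theta_2$ contradicting Lemma 2. Fix a member, with metric $d$. Lemma 1(a) and the silent move M3 give $d(r^+_{\ell,i},r^-_{\ell,i})\le2\Delta$. The two records have the same input and recorded output, so the observer states after one step satisfy
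$$d(\zeta^+,\zeta^-)\le2\Delta . \tag{12}$$
Consequently $|\hat x^+-\hat x^-|\le K$, where $K$ depends on the member but not on $\ell$. The norms of the two errors sum to at least $4^\ell-K$. Hence $J_{\ell,i}\ge(1-K4^{-\ell})^2$ for large $\ell$.

Suppose now that $N=n$ and $J_{\ell,i}\le\frac18$. Each error then has norm at most $4^{\ell-1}$, so $\zeta^+\in B_\ell$ and $\zeta^-\in B_\ell'$. Applying the silent move M4 to (12) gives $d(q_0,q_{4^{\ell-2}})\le2\Delta$. This contradicts Lemma 1(b).

For (c), apply Lemma 3 to all the cells, with $e(\hat x,w)=(e_1(\hat x),e_2(\hat x+w))$. The distance ratio is at most $\frac14$ for silent cells, and at most $\sqrt2/4<\frac38$ for faint ones. ∎

Fix $T$ levels, all at least $\ell_0+2$, and select one of $D_{\ell,1},D_{\ell,2}$ at each. This gives $2^T$ training sets of $2T$ samples, each fitted exactly by some $\phi^\beta$. An admissible set of order $n$ that satisfies A1, or A2 with the given rate, can fit at most one of them, namely the one that avoids $i(\ell)$ at every level. Covering them all therefore takes $2^T$ such sets, which is no better than listing one observer for each.

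## V. Examples and Discussion

The restriction $n\ge2$ is necessary. A smooth scalar flat DT observer can be written as $e(\hat x_{t+1})=f(\hat x_t,u_t,y_t)$, where $E=\partial e/\partial\hat x$ satisfies $\inf E>0$ and $|\partial f/\partial\hat x|\le E$. These conditions are convex in $(e,f)$, and correctness is linear. So one convex set of order one contains all such observers of a given plant. Linear observers of a linear plant likewise need no auxiliary states [2, Sec. III-D].

The lower bounds use no feature of a particular relaxation, basis or solver. They concern the choice among observers, and do not prevent a convex set from containing some observer. The training records in Theorem 4 are chosen to be difficult, so no claim is made about typical data. Theorem 1 joins two given designs, and does not provide a tractable parameterization of all observers at order $2n$.

## VI. Conclusions

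We have shown that joining two contracting observers of order $n$ within an admissible set requires order $2n$ in the worst case, for $n\ge2$ in discrete time and $n\ge4$ in continuous time. Running the two observers side by side is therefore optimal. In discrete time, the same obstruction makes learning over any connected set of correct flat observers of order $n$ fail on data that another such observer fits exactly.

Two cases remain open. The continuous-time construction uses unknotting of arcs and does not cover $n=2,3$. All our plants have nonlinear, input-dependent sensors, and we do not know the worst-case order when the sensor is linear.
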